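# How much can differential privacy improve outlier detection? A tight comparison with ERM under the UAERM assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-based outlier detection trains a model on contaminated data and flags the points with large loss. Du, Jia and Song bounded how much of an outlier's loss gap is retained by a differentially private learner. They assume that the learner is UAERM: for every distribution and at every point, its expected loss is within $\xi$ of the population minimizer's loss. We ask how far such a learner can outperform non-private empirical risk minimization (ERM), for losses in $[0,1]$.

If such a learner exists on $n$ samples, then ERM on $n^{3/2}$ samples meets the same guarantee at the same contamination rate, with the error term doubled. This exponent is optimal. We construct problems on which a purely private learner succeeds with $n$ samples, while ERM fails with $\Omega(n^{3/2})$ samples however they are filtered or reweighted.

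More generally, let $\beta=e^\epsilon-1+\delta$. Suppose that the population gap is $T\le1/48$ and that $\max\{\beta,8000/(n\beta)\}\le\xi\le T/C$ for an absolute constant $C$. Then the worst-case number of samples ERM needs to retain half of the gap against $c$ inserted points is
$$\Theta\Big(\frac{\xi\beta n^2}{T^2}\log\frac T\xi+\frac{c\,n\beta}{T}\Big).$$

## 1 Introduction

A model trained on mostly normal data can serve as an anomaly detector, with its loss as the anomaly score. The same score can expose the poisoning examples of a backdoor attack. The method breaks down when the model fits its training set so closely that anomalies no longer have large loss.

Du, Jia and Song [1] proposed differential privacy as a remedy. They report improvements over non-private training in experiments, and they support these with a theorem on the loss gap of private learners that satisfy a convergence assumption, UAERM. The theorem does not analyze the non-private baseline. Its hypotheses might allow an unlimited advantage over that baseline, or they might allow none.

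**Our contribution.** We determine the worst-case advantage over exact ERM under these hypotheses. First, we show that the mere existence of a private UAERM learner makes ERM a robust detector, using at most $\sqrt n$ times as much data. This limits the advantage that any sharper analysis or better private algorithm could establish under the same hypotheses. Second, we construct problems on which the factor $\sqrt n$ is necessary, even if the data are filtered or reweighted before ERM is run. Finally, in the parameter range given in the abstract, we match the upper and lower bounds in all parameters, including the logarithm.

## 2 Preliminary

A learning problem consists of a sample space $\mathcal Z$, a hypothesis space $\mathcal H$ and a loss $l:\mathcal H\times\mathcal Z\to[0,1]$. As in [1], each distribution $P$ has an *oracle hypothesis* $h_P$ minimizing $\mathbb E_{z\sim P}\,l(h,z)$. Ties are broken by a fixed rule. We write $\mathrm{ERM}(S)$ for the oracle hypothesis of the empirical distribution of $S$. All functions that we integrate are assumed measurable.

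**Definition 1 (Differential privacy [2]).** A learner $\mathcal A:\mathcal Z^n\to\mathcal H$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$$
for all events $E$ and all $S,S'$ that differ in one record.

Throughout, $\beta=e^\epsilon-1+\delta$. For such $S,S'$, privacy implies
$$|\mathbb E\,l(\mathcal A(S),z)-\mathbb E\,l(\mathcal A(S'),z)|\le\beta\quad\text{for all }z.\tag{1}$$

**Definition 2 (UAERM [1]).** The learner is a *uniformly asymptotic empirical risk minimizer* with rate $\xi$ at sample size $n$ if, for all $P$ and $z$,
$$\big|\mathbb E_{S\sim P^n}\mathbb E\,l(\mathcal A(S),z)-l(h_P,z)\big|\le\xi .$$

**Definition 3 (Outlier [1]).** Given a clean distribution $D$ and a point $\tilde z$, let $\mathrm{gap}(h)=l(h,\tilde z)-\mathbb E_{z\sim D}\,l(h,z)$. The point $\tilde z$ is a *$T$-outlier* if $\mathrm{gap}(h_D)\ge T$.

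**The guarantee for private learners.** In the following result the learner also accepts larger datasets, and is private with respect to insertions.

**Theorem 1 ([1], Theorem 2).** *Let $\mathcal A$ be $(\epsilon,\delta)$-differentially private and UAERM with rate $\xi$. Let $\tilde z$ be a $T$-outlier, let $S\sim D^n$, and let $U$ consist of $c$ outliers. With probability at least $1-\gamma$ over $S$, we have $\mathbb E\,\mathrm{gap}(\mathcal A(S\cup U))\ge T-2\eta$, where*
$$\eta=\xi+\beta\sqrt{\tfrac n2\log\tfrac2\gamma}+e^{c\epsilon}-1+ce^{c\epsilon}\delta .$$

## 3 The connection between private and non-private outlier detection

UAERM holds for every distribution, and so it holds for the empirical distribution of a contaminated dataset. The oracle hypothesis of that distribution is the output of ERM. Hence ERM must inherit the stability of the private learner, up to an error of order $\xi$. The main difficulty is to bound the error that ERM makes on *clean* data.

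**Notations.** Fix $n,\epsilon,\delta,\xi$. A problem is *admissible* if it has a learner on $n$ samples that is $(\epsilon,\delta)$-differentially private and UAERM with rate $\xi$. We write $M$ for the number of clean samples given to ERM. The letters $C,c_0$ denote positive absolute constants, and $C$ may change between occurrences.

**Theorem 2.** *Consider an admissible problem, a distribution $D$ and a $T$-outlier $\tilde z$. With probability at least $1-\gamma$ over $S\sim D^M$, simultaneously for all finite multisets $U$,*
$$\mathrm{gap}(\mathrm{ERM}(S\cup U))\ge T-4\xi-2R_M-n\beta\bigg(\sqrt{\frac{2\log(1/\gamma)}M}+\frac{2|U|}M\bigg).$$
*Here $R_M$ may be taken to be any of the following:*

- *(a) $\beta n^2/(2M)$;*
- *(b) $4\xi+4\sqrt{\xi n\beta}+2n\beta/\sqrt M$;*
- *(c) $C\big(\xi+\sqrt{(\xi+\beta)\beta n^2K/M}+\beta n^2e^{-K}/M\big)$, for any integer $1\le K\le n$.*

The proof is in Appendix A. Bound (a) is a birthday argument, bound (b) uses the optimality of ERM, and bound (c) combines optimality with moment matching. Privacy enters only through (1), so the theorem also applies to every uniformly stable UAERM learner.

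**Corollary 1.** *In the setting of Theorem 2, with $\eta$ as in Theorem 1, each of the following holds with probability at least $1-\gamma$.*

1. *If $M\ge n^{3/2}$, the gap of ERM is at least $T-4\eta$ for all $|U|\le c\sqrt n$.*
2. *If $M=n$, the gap of ERM is at least $T-12\eta-8\sqrt{\xi n\beta}$ for all $|U|\le c$.*

To state the tight bound, let $M^*$ be the least integer such that the following holds for every $M\ge M^*$, every admissible problem, every $D$ and every $T$-outlier. With probability at least $0.9$ over $S\sim D^M$, we have $\mathrm{gap}(\mathrm{ERM}(S\cup U))\ge T/2$ for all $|U|\le c$.

**Theorem 3.** *There is an absolute constant $C$ such that, if $T\le1/48$ and $\max\{\beta,8000/(n\beta)\}\le\xi\le T/C$, then*
$$M^*=\Theta\Big(\frac{\xi\beta n^2}{T^2}\log\frac T\xi+\frac{c\,n\beta}T\Big),$$
*with absolute implied constants.*

Both results are proved in Appendix C.

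The second term is the cost of contamination. Theorem 1 gives a positive gap only when $c\beta<T$, and then this term is at most $n$. So whenever Theorem 1 is informative, any superconstant advantage of the private learner comes from the first term. That term is the cost of overfitting normal data, and it is present even when $c=0$.

For fixed $T$ and $\eta\le T/C$, the product $\xi n\beta$ determines whether there can be an advantage. If it is below a small constant, ERM succeeds on the same $n$ samples by Corollary 1. If it is above a large constant, ERM needs $\Theta(\xi n\beta\log(1/\xi))$ times as many samples in the worst case. We do not determine $M^*$ in the window $T^2\lesssim\xi n\beta\lesssim1$, whose width is a constant factor for fixed $T$.

## 4 A problem on which differential privacy attains the limit

**Theorem 4.** *Suppose that $T\le1/48$ and $\max\{\beta,8000/(n\beta)\}\le\xi\le T/2$. There is an admissible problem on a finite sample space, with a distribution $D$ and a $T$-outlier $\tilde z$ satisfying $D(\tilde z)=0$, that has the following property. Let $P$ be any distribution such that*
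$$|\mathrm{supp}\,P|\le c_0\frac{\xi\beta n^2}{T^2}\log\frac T\xi\qquad\text{or}\qquad P(\tilde z)\ge\frac{6000\,T}{n\beta}.$$
*Then every minimizer $h$ of the risk under $P$ satisfies $l(h,\tilde z)\le l(h,x)-T$ for all $x\ne\tilde z$.*

In the construction, a model can gain slightly by memorizing its training data, but doing so also lowers its loss on $\tilde z$. Memorization is useless on the diffuse distribution $D$ and profitable on every distribution with small support. To be UAERM, the private learner must estimate this profit for all distributions. It does so from the repeated points in its sample. We describe the construction here and verify it in Appendix B.

**Set-up.** Let
$$m=\frac n2,\quad\lambda=\frac{n\beta}{1000},\quad\omega=\frac\xi8,\quad\alpha=\frac18,\quad\Delta=6T,\quad t=\frac{\Delta^2}{\omega\lambda},\quad K=\Big\lfloor\log_{81}\frac\Delta\omega\Big\rfloor .$$
Define the polynomial $\Lambda$ and the coefficients $q_k$ by
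$$\Lambda(x)=\sum_{i=0}^{K-1}\binom K{i+1}\frac{(-x)^i}{i!},\qquad\Lambda(x)^2=\sum_kq_kx^k .$$
Let $\psi$ be the convex function with $\psi(0)=\psi'(0)=0$ and $\psi''(x)=e^{-x}\Lambda(x)^2/K$.

**Learning problem.** Let $\mathcal Z=\mathcal X\cup\{\tilde z\}$ for a sufficiently large finite set $\mathcal X$, and let $D$ be uniform on $\mathcal X$. For a nonnegative vector $w$ on $\mathcal X$ with total mass at most 1, put
$$\Phi(w)=\frac1m\sum_{x\in\mathcal X}\psi(mw_x),\qquad g_w(\tilde z)=\Phi(w)-\sum_{x\in\mathcal X}w_x\psi'(mw_x),$$
and $g_w(x)=g_w(\tilde z)+\psi'(mw_x)$ for $x\in\mathcal X$.

A hypothesis is a triple $h=(a,b,w)$ with $a\in[-1,1]$ and $b\in[0,1]$. Let $\rho(a)=a+(1-a)\log(1-a)$, with $\rho(1)=1$. The loss is
$$l(h,z)=\tfrac12+r(h,z)+(2T-\alpha a-\Delta b)\mathbf 1[z=\tilde z],$$
where
$$r(h,z)=\frac{\alpha\rho(a)+\Delta^2\rho(b)}\lambda-\omega\,b\,g_w(z).$$
Here $w$ is the memory and $b$ switches it on. The coordinate $a$ gives the private learner room to randomize.

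**Private learner.** Draw $N\sim\mathrm{Poi}(m)$, and let $N_z$ count the occurrences of $z$ among the first $\min(N,n)$ records. Compute
$$Y_0=\frac{\lambda N_{\tilde z}}m,\qquad Y_1=\frac1{mt}\sum_{x\in\mathcal X}f(N_x),\qquad V=\alpha e^{-Y_0}+\Delta e^{-(Y_1)_+-Y_0/\Delta},$$
where $f(0)=f(1)=0$ and $f(k+2)-2f(k+1)+f(k)=k!\,q_k/K$. Output $(-1,0,0)$ with probability $q=V/(2\alpha+\Delta)$, and output $(1,1,0)$ otherwise.

To handle datasets of other sizes, first pad to size $n$ with a fixed point if necessary, and then keep a uniformly random ordered $n$-tuple of records. Under a suitable coupling an insertion changes at most one entry of this tuple, so Theorem 1 applies.

**Results.** Fix $T\le1/48$, $\gamma$ and a small $\kappa>0$. Take $\delta=0$, $\xi=\kappa T$ and $\beta=\kappa T/\sqrt n$, with $n$ large. With $n$ clean samples and up to $\sqrt n$ outliers, Theorem 1 gives the private learner an expected gap of at least $(1-O_\gamma(\kappa))T$.

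In contrast, on *every* dataset of size at most $c_0\kappa^2\log(1/\kappa)\,n^{3/2}$, ERM ranks the outlier as the most normal point of the sample space. The exponent $3/2$ in Corollary 1 is therefore optimal. Filtering, trimming, subsampling and reweighting do not enlarge the support, so applying them before ERM does not help. Neither does averaging the losses of several models trained in these ways.

## 5 Related work

The closest work is [1], whose definitions we use. Ma, Zhu and Hsu [3] bound the effect of poisoning on private learners, and Saxena et al. [4] derive backdoor certificates from differential privacy. These results concern the randomized learner itself. We know of no earlier bound on its advantage over ERM under the hypotheses of [1].

Privacy and robustness are known to be closely linked. Chaudhuri and Hsu [5] lower bound the error of private estimation by the gross error sensitivity of the target, and our Lemma 1 is an elementary statement of this kind. Conversions between private and robust estimators are given in [6, 7]. They produce new estimators, whereas our conclusions are about ERM itself.

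Shalev-Shwartz et al. [8] showed that ERM can fail at every sample size on a problem that a stable learner solves in terms of risk. Theorem 2 shows that pointwise convergence of the loss rules out such a failure. Applying a distribution-free guarantee to the empirical distribution is an idea from [8], used for private learners by Wang, Lei and Fienberg [9]. Lemma 2 adapts the usual co-coercivity argument for smooth convex functions, and Lemma 3 uses the replace-one argument of [10].

Our polynomial techniques come from work on estimating the unseen. These include Laguerre polynomials and moment matching [11], Chebyshev moment matching [12], and low-sensitivity estimators and Hamming couplings under privacy [13]. The function $g_w$ is Savage's tangent construction of a scoring rule [14]. Hao and Orlitsky [15] obtain optimal logarithmic savings over plug-in estimators of additive properties. In our setting the target is the loss of a risk minimizer, the saving is polynomial, and the upper bound covers all bounded losses.

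## 6 Conclusion

Under the hypotheses of Du, Jia and Song, differential privacy can save a factor of order $\sqrt n$ in sample size over ERM. It cannot save more in meeting their guarantee, up to a factor of two in the error term. These are worst-case statements about exact minimizers, and they make no claim about the neural network experiments of [1]. A proof that privacy gives a larger advantage over ERM in the regime of Theorem 1 would have to weaken the UAERM assumption.

## Appendix A: Proof of Theorem 2

Write $L=n\beta$, $s_P=l(h_P,\cdot)$ and $\langle s,P\rangle=\int s\,dP$. Let $\mathbf e_z$ be the point mass at $z$. Define
$$F_z(S)=\mathbb E\,l(\mathcal A(S),z),\qquad G_z(P)=\mathbb E_{S\sim P^n}F_z(S).$$
Averaging $F_z$ over the orderings of $S$ preserves both (1) and $G_z$, so we take $F_z$ to be symmetric. UAERM says that $|G_z(P)-s_P(z)|\le\xi$.

**Lemma 1.** *For all $P,Q,z$,*
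$$|G_z(P)-G_z(Q)|\le L\,\mathrm{TV}(P,Q),\qquad\|s_P-s_Q\|_\infty\le2\xi+L\,\mathrm{TV}(P,Q).$$

*Proof.* Couple $P^n$ and $Q^n$ with expected Hamming distance $n\,\mathrm{TV}(P,Q)$ and apply (1). UAERM then gives the second bound. ∎

**Lemma 2.** *Let $J(P,Q)=\langle s_Q-s_P,P-Q\rangle$. Then $J(P,Q)\ge0$ and*
$$\|s_P-s_Q\|_\infty\le2\xi+2\sqrt{L\,J(P,Q)}.$$

*Proof.* The quantity $J=J(P,Q)$ is the sum of $\langle s_Q-s_P,P\rangle$ and $\langle s_P-s_Q,Q\rangle$, both of which are nonnegative. Fix $z$ and $\sigma>0$, and let $P'=(P+\sigma\mathbf e_z)/(1+\sigma)$. The optimality of $h_P$ and then of $h_{P'}$ gives
$$\langle s_P,P\rangle+\sigma s_{P'}(z)\le\langle s_{P'},P\rangle+\sigma s_{P'}(z)\le\langle s_Q,P\rangle+\sigma s_Q(z).$$
Thus $s_{P'}(z)-s_Q(z)\le J/\sigma$. By Lemma 1, $s_P(z)-s_Q(z)\le2\xi+L\sigma+J/\sigma$. Take the infimum over $\sigma$, and exchange $P$ and $Q$ for the other direction. ∎

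Let $X_1,X_2,\dots$ be i.i.d. from $D$. A *weight vector* is a finitely supported nonnegative sequence $w$ with $\|w\|_1\le1$. For fixed $z$, put
$$P_w=(1-\|w\|_1)D+\sum_iw_i\mathbf e_{X_i},\qquad\Psi(w)=\mathbb E\,G_z(P_w).$$
The next two lemmas give two ways to compare weight vectors.

**Lemma 3.** *For weight vectors $v,w$,*
$$|\Psi(v)-\Psi(w)|\le4\xi+4\sqrt{\xi L\|v-w\|_1}+2L(\|v\|_2+\|w\|_2).$$

*Proof.* Form $P_w'$ by replacing $X_i$ with an independent copy. Then $\mathrm{TV}(P_w,P'_w)\le w_i$ and $\mathbb E\,s_{P'_w}(X_i)=\mathbb E\langle s_{P_w},D\rangle$. Lemma 1 gives
$$|\mathbb E\langle s_{P_w},\mathbf e_{X_i}-D\rangle|\le2\xi+Lw_i,$$
and likewise for $v$. Since $P_v-P_w=\sum_i(v_i-w_i)(\mathbf e_{X_i}-D)$,
$$\mathbb E\,J(P_v,P_w)\le\sum_i|v_i-w_i|\,(4\xi+Lv_i+Lw_i)\le4\xi\|v-w\|_1+L(\|v\|_2^2+\|w\|_2^2).$$
Apply UAERM, Lemma 2 and Jensen's inequality. ∎

**Lemma 4.** *Let $\pi_k(x)=\Pr[\mathrm{Bin}(n,x)\ge k]$. If all entries of the weight vectors $v,w$ are at most $x_+$, then*
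$$|\Psi(v)-\Psi(w)|\le\beta\sum_{k\ge2}\Big|\sum_i\pi_k(v_i)-\sum_i\pi_k(w_i)\Big|+L(\|v\|_2+\|w\|_2)\sqrt{1+nx_+}.$$

*Proof.* To sample from $P_w^n$, independently give each position the label $i$ with probability $w_i$, and leave it unlabeled with the remaining probability. Positions with the same label form a block, and each unlabeled position is its own block. After averaging over the $X_i$, the blocks carry independent values from $D$. Let $W_k$ be the number of blocks of size at least $k$, and define $W'_k$ in the same way for $v$.

Draw the two partitions and sort the blocks of each by decreasing size. Give the $j$th blocks of both partitions the same value, for each $j$. The two sorted size sequences are at $\ell_1$ distance $\sum_{k\ge1}|W_k-W_k'|$, so the two multisets differ by at most half this many replacements. Since $\sum_kW_k=\sum_kW'_k=n$, the term $k=1$ is at most the sum of the others. By (1),
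$$|\Psi(v)-\Psi(w)|\le\beta\sum_{k\ge2}\mathbb E|W_k-W'_k|.$$

For $k\ge2$ we have $W_k=\sum_i\mathbf 1[N_i\ge k]$, where $N_i$ counts label $i$. Hence $\mathbb EW_k=\sum_i\pi_k(w_i)$. For $j\ne i$, the conditional law of $N_j$ is stochastically decreasing in $N_i$. The indicators therefore have nonpositive covariances, and $\mathrm{Var}\,W_k\le\mathbb EW_k$. Moreover,
$$\sum_{k\ge2}(k-1)^2\,\mathbb EW_k=\sum_i\mathbb E\Big[\tbinom{N_i}2+2\tbinom{N_i}3\Big]\le\tfrac12n^2\|w\|_2^2(1+nx_+).$$
Cauchy–Schwarz and $\sum_{k\ge2}(k-1)^{-2}\le2$ give
$$\sum_{k\ge2}\mathbb E|W_k-\mathbb EW_k|\le n\|w\|_2\sqrt{1+nx_+}.$$
The same holds for $v$, and the triangle inequality finishes the proof. ∎

Let $u$ have $M$ entries equal to $1/M$, so that $P_u$ is the empirical distribution of $S\sim D^M$.

**Lemma 5.** *For every $z$ and each choice of $R_M$ in Theorem 2, $|\Psi(u)-\Psi(0)|\le R_M$.*

*Proof.* (a) In $n$ draws from $P_u$, the expected number of draws that repeat an earlier label is at most $n^2/(2M)$. Replacing these by fresh draws from $D$ gives a sample with law $D^n$. Apply (1).

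(b) Apply Lemma 3 to $u$ and $0$.

(c) Put
$$x_+=\frac K{16n},\qquad x_-=\frac{x_+}{K^2+1},\qquad\tau=\frac{128nK}M\ge\frac4{Mx_-}.$$
If $\tau\ge1$, then (c) follows from (b). Assume $\tau<1$, so that $1/M<x_-$. We construct $v$ close to $u$ and $w$ close to $0$ with nearly equal moments.

*Interpolation.* Map $[x_-,x_+]$ affinely onto $[-1,1]$. Let $x_0,\dots,x_K$ be the preimages of the points $\cos(j\pi/K)$, at which the Chebyshev polynomial $\mathsf C_K$ equals $(-1)^j$. Let $\mu_j$ be the $j$th Lagrange basis polynomial for these nodes, evaluated at $1/M$. Then $\sum_j\mu_jx_j^r=M^{-r}$ for $0\le r\le K$.

The image $y$ of $1/M$ satisfies $1<|y|\le1+2/K^2\le\cosh(2/K)$. Since $y$ lies outside $[-1,1]$, the $\mu_j$ alternate in sign, and
$$\sum_j|\mu_j|=|\mathsf C_K(y)|\le\cosh2<4.$$
Set $M'=\lfloor(1-\tau)M\rfloor$ and $\nu_j=M'\mu_j/(Mx_j)^2$. Then
$$\sum_j\nu_jx_j^r=M'M^{-r}\ \ (2\le r\le K+2),\qquad\sum_j|\nu_j|x_j^2\le\frac4M,\qquad\sum_j|\nu_j|x_j\le\tau.\tag{2}$$

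*The two vectors.* Let $v$ keep $M'$ of the entries of $u$. For each $j$ with $\nu_j<0$, give $v$ a further $\lfloor|\nu_j|\rfloor$ entries equal to $x_j$. Let $w$ have $\lfloor\nu_j\rfloor$ entries equal to $x_j$ for each $j$ with $\nu_j>0$. By (2), both are weight vectors, and
$$\|u-v\|_1\le3\tau,\qquad\|w\|_1\le\tau,\qquad\|v\|_2^2,\ \|w\|_2^2\le5/M.$$
Lemma 3 gives
$$|\Psi(u)-\Psi(v)|+|\Psi(w)-\Psi(0)|\le C\big(\xi+\sqrt{\xi L\tau}+L/\sqrt M\big).\tag{3}$$

*Comparing $v$ with $w$.* By inclusion–exclusion,
$$\pi_k(x)=\sum_{r=k}^n(-1)^{r-k}\binom{r-1}{k-1}\binom nrx^r.$$
Summed over $k$, the absolute values of the coefficients of $x^r$ total at most $2^{r-1}n^r/r!$. By (2), the difference $M'M^{-r}-\sum_j\nu_jx_j^r$ vanishes for $2\le r\le K+2$. For larger $r$, its absolute value is at most $5x_+^{r-2}/M$. Therefore
$$\sum_{k\ge2}\Big|M'\pi_k(1/M)-\sum_j\nu_j\pi_k(x_j)\Big|\le\frac{10n^2}M\sum_{i>K}\frac{(K/8)^i}{i!}\le\frac{10n^2}Me^{-K},$$
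where we used $(K/8)^i/i!\le(e/8)^i\le e^{-i}$ for $i>K$.

Rounding changes $\nu_j$ by at most $\min(1,|\nu_j|)\le\sqrt{|\nu_j|}$, and $\sum_k\pi_k(x)\le nx$. So rounding adds at most
$$n\sum_j\sqrt{|\nu_j|}\,x_j\le2n\sqrt{(K+1)/M}$$
to this sum. Lemma 4 now gives
$$|\Psi(v)-\Psi(w)|\le C\big(\beta n^2e^{-K}/M+L\sqrt{K/M}\big).$$
Together with (3), this proves (c). ∎

*Proof of Theorem 2.* Let $\Gamma(P)=G_{\tilde z}(P)-\mathbb E_{z\sim D}G_z(P)$. Then $|\Gamma(P)-\mathrm{gap}(h_P)|\le2\xi$, and $\Gamma$ is $2L$-Lipschitz in total variation. By Lemma 5,
$$\mathbb E\,\Gamma(P_u)\ge\Gamma(D)-2R_M\ge T-2\xi-2R_M.$$

McDiarmid's inequality [16] states that a function of $M$ independent variables, which changes by at most $d$ when one variable changes, falls more than $d\sqrt{(M/2)\log(1/\gamma)}$ below its mean with probability at most $\gamma$. Apply it to $\Gamma(P_u)$ with $d=2L/M$.

Inserting any $U$ moves the empirical distribution by at most $|U|/M$ in total variation, and so changes $\Gamma$ by at most $2L|U|/M$. Passing from $\Gamma$ back to the gap costs another $2\xi$. ∎

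## Appendix B: Proof of Theorem 4

Let $B=9^K$ and $\theta=\lambda/m=\beta/500$. The hypotheses give $1/\lambda\le\omega\le T$, $\Delta\le\alpha$, $t\le1/64$ and $\Delta/\omega\ge96$. Hence $K\ge\max\{1,\frac12\log_{81}(T/\xi)\}$. Also $B^2\omega\le\Delta$, so
$$\frac{B^2}{mt}\le\frac\theta\Delta.\tag{4}$$

**Lemma 6.** *For $x\ge0$, integers $k\ge0$ and $N\sim\mathrm{Poi}(x)$:*

1. *$0\le\psi'(x)\le1$ and $\psi(x)\ge\min(Kx^2,x)/22$;*
2. *$|f(k+1)-f(k)|\le B$;*
3. *$\mathbb Ef(N)=\psi(x)$ and $\mathrm{Var}f(N)\le22B^2\psi(x)$.*

*Proof.* (1) The Laguerre polynomials $\sum_i\binom ji(-x)^i/i!$ are orthonormal for the weight $e^{-x}$ on $[0,\infty)$. Their sum over $0\le j<K$ is $\Lambda$. Thus $\int_0^\infty\psi''=1$, which gives the bounds on $\psi'$.

On $[0,1/K]$, the terms of $\Lambda$ alternate in sign, and each is at most half the previous one in absolute value. So $\Lambda\ge K/2$ and $\psi''\ge K/(4e)\ge K/11$ on this interval. This gives $\psi(x)\ge Kx^2/22$ there. For $x\ge1/K$, use that $\psi(x)/x$ is nondecreasing.

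(2) The first difference of $f$ starts at 0, and its total variation is at most
$$\sum_kk!\,|q_k|\le\sum_{i,j}\binom K{i+1}\binom K{j+1}2^{i+j}\le9^K.$$

(3) Differentiating $\mathbb Ef(N)$ in $x$ replaces $f$ by its forward difference. So $\mathbb Ef(N)$ and its derivative vanish at 0, and its second derivative is $e^{-x}\sum_kq_kx^k/K=\psi''(x)$.

Since $f$ is $B$-Lipschitz, $\mathrm{Var}f(N)\le B^2\,\mathrm{Var}N=B^2x$. Since $f(k)^2\le B^2k(k-1)$, also $\mathrm{Var}f(N)\le B^2x^2$. Part 1 finishes the proof. ∎

**Lemma 7.** *If $\mathbb EY=y\ge0$ and $\mathrm{Var}\,Y\le\sigma y$ with $\sigma\ge0$, then $|\mathbb Ee^{-Y_+}-e^{-y}|\le2\sigma$.*

*Proof.* The case $y=0$ is trivial. Otherwise, let $E(x)$ be the error of the tangent approximation to $e^{-x_+}$ at $y$, where $x_+=\max(x,0)$. If $|x-y|\le y/2$, then
$$|E(x)|\le e^{-y/2}(x-y)^2/2\le(x-y)^2/y.$$
If $|x-y|>y/2$, then $|E(x)|\le|x-y|\le2(x-y)^2/y$, because all slopes lie in $[-1,0]$. Take expectations. ∎

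**The loss is bounded.** We have $0\le x\psi'(x)-\psi(x)\le x$, so $g_w(\tilde z)\in[-1,0]$ and $|g_w|\le1$. Also $0\le\rho\le1$ on $[-1,1]$. Hence $|r|\le2\omega=\xi/4$, and $l$ takes values in $[0,1]$.

**The minimizers.** Let $p=P(\tilde z)$, and write $\Phi(P)$ for $\Phi(P|_{\mathcal X})$. The risk of $(a,b,w)$ under $P$ is
$$\tfrac12+2Tp+\frac\alpha\lambda\big(\rho(a)-a\lambda p\big)+\frac{\Delta^2}\lambda\Big(\rho(b)-b\Big[\frac{\langle g_w,P\rangle}t+\frac{\lambda p}\Delta\Big]\Big).$$
The quantity $\langle g_w,P\rangle$ is the tangent plane of the convex function $\Phi$ at $w$, evaluated at $P|_{\mathcal X}$. Its maximum over $w$ is $\Phi(P)$. The function $\rho$ is strictly convex, with $\rho'(a)=-\log(1-a)$. So minimizers exist, and each of them has
$$a=1-e^{-\lambda p},\qquad b=1-e^{-y(P)},\qquad\text{where } y(P)=\frac{\Phi(P)}t+\frac{\lambda p}\Delta.\tag{5}$$
For every hypothesis and every $x\in\mathcal X$,
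$$l(h,\tilde z)-l(h,x)=2T-\alpha a-\Delta b+\omega b\,\psi'(mw_x).\tag{6}$$

**The point $\tilde z$ is an outlier.** Since $\psi'(0)=0$, we have $\Phi(D)\to0$ as $|\mathcal X|\to\infty$. Choose $\mathcal X$ so that $\Phi(D)\le t/6$. Then $h_D$ has $a=0$ and $b\le1/6$, and (6) gives $\mathrm{gap}(h_D)\ge T$.

**Risk minimization fails.** If $y(P)\ge1$, then $a\ge0$ and $b\ge0.6$. So (6) is at most $2T-0.6(\Delta-\omega)\le-T$. It remains to show that $y(P)\ge1$ in both cases of the theorem.

This is immediate if $p\ge\Delta/\lambda=6000T/(n\beta)$. Otherwise $p\le1/2$. If $P$ has $M$ support points, Jensen's inequality and Lemma 6 give
$$\Phi(P)\ge\frac Mm\,\psi\Big(\frac m{2M}\Big)\ge\min\Big\{\frac{Km}{88M},\frac1{44}\Big\}.$$
This is at least $t$ whenever $M\le Km/(88t)$. That threshold is at least $c_0\,\xi\beta n^2T^{-2}\log(T/\xi)$ for an absolute constant $c_0$.

**The learner is private.** Fix $N$. Replacing one record changes $Y_0$ by at most $\theta$. By Lemma 6 and (4), it changes $Y_1$ by at most $2B/(mt)\le2\theta/\Delta$.

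We have $V\ge\alpha e^{-Y_0}$ and $e^{-Y_0/\Delta}\le e^{-Y_0}$. Hence $\log V$ is $9$-Lipschitz in $Y_0\ge0$ and $8\Delta$-Lipschitz in $Y_1$. So $\log q$ changes by at most $25\theta$. Since $q\le2/3$, $\log(1-q)$ changes by at most $50\theta=\beta/10$.

The learner is therefore $(\beta/10,0)$-differentially private for each $N$, and also after averaging over $N$. This implies $(\epsilon,\delta)$-privacy. Indeed, either $e^\epsilon-1\ge\beta/2$, in which case $\epsilon\ge\beta/10$, or $\delta\ge\beta/2\ge e^{\beta/10}-1$.

**The learner is UAERM.** Fix $P$. The output satisfies $\mathbb E[\alpha a+\Delta b]=\alpha+\Delta-\mathbb EV$. By (5), the oracle has $\alpha a+\Delta b=\alpha+\Delta-V^*$, where
$$V^*=\alpha e^{-\lambda p}+\Delta e^{-y(P)}.$$
Since $|r|\le\xi/4$, it suffices to show that $|\mathbb EV-V^*|\le\xi/2$.

Using $N$ samples in place of $\min(N,n)$ changes $\mathbb EV$ by at most $\Pr[N>n]\le2/n\le\xi/4$. After this change, the counts $N_z$ are independent Poisson variables with means $mP(z)$. By Lemma 6 and (4), we obtain the following means and values of $\sigma$ for Lemma 7.

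| Variable | Mean | $\sigma$ |
|---|---|---|
| $Y_0$ | $\lambda p$ | $\theta$ |
| $Y_0/\Delta$ | $\lambda p/\Delta$ | $\theta/\Delta$ |
| $Y_1$ | $\Phi(P)/t$ | $22\theta/\Delta$ |

Since $Y_0$ and $Y_1$ are independent, Lemma 7 gives
$$|\mathbb EV-V^*|\le2\alpha\theta+\Delta\Big(\frac{2\theta}\Delta+\frac{44\theta}\Delta\Big)\le47\theta\le\frac\xi4,$$
where the last step uses $\beta\le\xi$. Adding the truncation error completes the proof. ∎

## Appendix C: Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Let $\zeta=\beta\sqrt{(n/2)\log(2/\gamma)}$. Then $\eta\ge\xi+\zeta+c\beta$ and $\beta\sqrt n\le2\zeta$. In both parts, the last term of Theorem 2 is at most $2\zeta+2c\beta$.

For part 1, bound (a) gives a total deficit of at most $4\xi+4\zeta+2c\beta\le4\eta$. For part 2, bound (b) gives a deficit of at most $12\xi+10\zeta+2c\beta+8\sqrt{\xi n\beta}$, which is at most $12\eta+8\sqrt{\xi n\beta}$. ∎

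*Proof of Theorem 3.* For the upper bound, take $\gamma=0.1$ and $K=\lceil\log(T/\xi)\rceil$ in Theorem 2(c). We have $K\le n$ because $T/\xi\le n\beta\le n$. Suppose that $M$ is at least $A\ge1$ times the claimed expression. Using $\beta\le\xi$ and $e^{-K}\le\xi/T$, the deficit in Theorem 2 is $O(\xi+T/\sqrt A)$. This is at most $T/2$ when $A$ and $T/\xi$ exceed suitable absolute constants.

For the lower bound, use the problem of Theorem 4. With $U$ empty, the gap of ERM is at most $-T$ whenever $M\le c_0\,\xi\beta n^2T^{-2}\log(T/\xi)$. Now let $U$ consist of $c$ copies of $\tilde z$. The gap is again at most $-T$ whenever $M\le cn\beta/(12000T)$, since then $c/(M+c)\ge6000T/(n\beta)$. So $M^*$ is at least the larger of these two thresholds. ∎
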